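# A Short Proof of the Convergence Rates of the *k*-Nearest Neighbors Estimator for Functional Expectile Shortfall Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of the two convergence theorems of Alamari, Almulhim, Kaid and Laksaci for the *k*-nearest neighbors (kNN) estimator of expectile shortfall regression. The observations are independent, the covariate takes values in a semi-metric space, and the model satisfies small-ball, Hölder and Bernstein conditions near a fixed point. A deterministic inequality reduces the error to three weighted averages, and one exponential bound controls all three. This yields the pointwise almost complete rate. The rate uniform in the number of neighbors (UCNN) then follows from a union bound, without the original entropy assumption. The printed statements need four corrections, concerning the target, the smoothness of the expectile score, the moment condition and a degenerate small-ball case. Each is implicit in the original argument, and examples show that none can be omitted.

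**Keywords:** kNN estimator; complete consistency; expectile regression; expected shortfall; functional data

## 1. Introduction

The expected shortfall summarizes the losses beyond a risk threshold, which is usually a quantile. Alamari et al. [1] take a conditional expectile as the threshold and estimate the resulting tail mean by kNN smoothing on a functional covariate. Their Theorem 1 gives the almost complete rate $\phi^{-1}(k/n)^b+\sqrt{\ln n/k}$, where $\phi$ describes the small-ball probability and $b$ is a Hölder exponent. Their Theorem 2 makes the bound uniform over a range of $k$. Our purpose is to prove both results by one short argument.

The first component of the problem is the risk measure. Kernel estimation of the expected shortfall was studied in [2], and for functional covariates in [3]. Expectiles originate in [4], and their functional kernel and kNN estimators are treated in [5,6]. Further complete convergence results for the expectile shortfall appear in [7].

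The second component is the random bandwidth. The only proof of the two theorems known to us is that of [1]. Following [8,9], it encloses the bandwidth between two deterministic ones and analyzes the numerator and denominator of each resulting kernel estimator. It handles the estimated threshold by uniform convergence over a grid of order $\sqrt n$ points, and then repeats this work for the expectile. Uniformity in $k$ requires a second proof, based on an empirical process inequality as in [10] and on a cited UCNN theorem for the expectile.

The third component is the classical analysis of local averages, which we use instead. Conditioning on the covariates is standard in that theory [11], and Lian [12] treats weighted kNN regression for functional data. Closest to our Lemma 2 are the bounds of Kpotufe [13] and Portier [14]. The former concern the regression mean, simultaneously in $k$, under doubling and Vapnik–Chervonenkis (VC) conditions. The latter concern bounded VC classes with Euclidean covariates. Radii chosen by their probability mass appear in [15]. The strong convexity of the expectile loss is also well known; see [16] for its use in concentration bounds for the sample expectile. Finally, confining an estimated threshold to a shrinking window is a familiar device in quantile asymptotics.

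Our contribution is to combine these ideas so that no uniform law of large numbers is needed. The simplifications are as follows: (1) three non-random test functions replace the grids of thresholds; (2) the weights are handled directly, with no auxiliary kernel estimators; (3) the failure probability for each $k$ is $O(n^{-3})$, so the same proof gives uniformity in $k$. The only concentration result we quote is Chernoff's binomial bound. The rates are those of [1]. Read literally, however, the statements of [1] are false, and we prove them with the four corrections specified in Section 3.

Section 2 defines the estimator. Sections 3 and 4 establish the pointwise and UCNN rates. Section 5 contains two consequences and the counterexamples, and Section 6 concludes. The three lemmas are proved in Section 7.

## 2. The kNN Estimator of the Expectile Shortfall

Let $(A_i,B_i)$, $1\le i\le n$, be independent copies of $(A,B)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $a\in\mathcal F$ and $p\in(0,1)$. We write $\mathbb E_x$ for expectation under a fixed version of the conditional law of $B$ given $A=x$. Put

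$$\psi(u)=p\,u\,\mathbb 1_{u>0}+(1-p)\,u\,\mathbb 1_{u\le0},\qquad q=\min(p,1-p).$$

The conditional expectile $\theta=EXR_p(a)$ is the unique root of $\mathbb E_a\psi(B-\theta)=0$. The quantity to be estimated is

$$CEA_p(a)=CE(\theta,a),\qquad\text{where } CE(t,x)=\mathbb E_x[B\,\mathbb 1_{B>t}]. \tag{1}$$

Let $D_i=d(a,A_i)$. Let $I_k$ be the set of indices of the $k$ smallest distances, with ties broken by index, and let $H=\max_{i\in I_k}D_i$. For a measurable kernel $\mathbf F$ on $[0,\infty)$, set

$$w_i=\frac{\mathbf F(D_i/H)}{\sum_{j\in I_k}\mathbf F(D_j/H)}\quad(i\in I_k),\qquad S(g)=\sum_{i\in I_k}w_i\,g(B_i).$$

If $H$ or the denominator vanishes, take $w_i=1/k$. These are the weights of [1] whenever the latter are defined. They are non-negative, sum to one, and depend only on the covariates. The estimators $\widehat\theta$ and $\widehat{CEA}_p(a)$ are given by

$$\sum_{i\in I_k}w_i\,\psi(B_i-\widehat\theta)=0,\qquad \widehat{CEA}_p(a)=\sum_{i\in I_k}w_iB_i\,\mathbb 1_{B_i>\widehat\theta}. \tag{2}$$

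## 3. Pointwise Convergence

We write $X_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|X_n|>Cu_n)<\infty$ for some constant $C$. Fix a neighborhood $N_a=\{x:d(a,x)<r_0\}$. The hypotheses are numbered as in [1].

**(P1)** $\varphi(r):=\mathbb P(d(a,A)<r)>0$ for every $r>0$.

**(P2)** There is an invertible non-negative function $\phi$ such that, as $r\downarrow0$,

$$\phi(r)\to0,\qquad \frac{\varphi(r)}{\phi(r)}\to\mathcal L\in(0,\infty),\qquad \frac{\phi(ur)}{\phi(r)}\to\zeta_0(u)<\infty\quad\text{for all }u>0.$$

In the degenerate case $\zeta_0\equiv1$, the function $\phi$ is normalized so that $\phi\le\varphi$ near $0$.

**(P3)** There are $L,b,\delta>0$ such that, for $x,x'\in N_a$ and $t,t'\in[\theta-\delta,\theta+\delta]$,

- (i) $|CE(t,x)-CE(t',x')|\le L\big(d(x,x')^b+|t-t'|\big)$;
- (ii) $|\mathbb E_x\psi(B-\theta)|\le L\,d(a,x)^b$.

**(P4)** There are $C_1,C_2>0$ such that $\mathbb E_x|B|^m\le C_1\frac{m!}{2}C_2^{m-2}$ for all integers $m>2$ and all $x\in N_a$.

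**(P5)** $c\,\mathbb 1_{[0,1]}\le\mathbf F\le c'\,\mathbb 1_{[0,1]}$ for some $c,c'>0$.

**(P6)** $\phi^{-1}(k/n)\to0$ and $\ln n/k\to0$.

*Comments on the hypotheses.* We make four corrections to the printed statement. Section 5.2 shows that the theorem fails if any one of them is omitted.

1. *The target.* In [1], $CEA_p(a)$ is introduced as $\mathbb E_a[B\mid B>\theta]$, but the estimator and the proof concern (1). Corollary 2 treats the conditional mean.
2. *The score.* Only part (i) of (P3) is printed. The proof of Lemma 2 in [1] also applies it to $G_1(t,x)=\mathbb E_x(B-t)^-$ and $G_2(t,x)=\mathbb E_x(B-t)^+$. Part (ii) asks for less, since $\mathbb E_x\psi(B-\theta)=pG_2(\theta,x)-(1-p)G_1(\theta,x)$ vanishes at $x=a$.
3. *The moments.* The factorial bound in (P4) is imposed in the comments of [1], and it is used near $a$ in Equation (12) there.
4. *The normalization.* The bandwidths chosen in the proof of [1] treat $\phi$ as $\varphi$. We need only $\phi\le\varphi$, and only when $\zeta_0\equiv1$. Multiplying $\phi$ by a constant always achieves this.

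The remainder estimate $\varphi(r)/\phi(r)-\mathcal L=O(r^\alpha)$ assumed in [1] is not needed.

**Theorem 1.** *Under (P1)–(P6),*

$$\big|\widehat{CEA}_p(a)-CEA_p(a)\big|=O_{a.co.}\left(\phi^{-1}\Big(\frac kn\Big)^b+\sqrt{\frac{\ln n}{k}}\right).$$

**Proof of Theorem 1.** Put $\varepsilon=\sqrt{\ln n/k}$, with $n\ge2$. For $s>0$, consider

$$g_1(y)=\psi(y-\theta),\qquad g_2(y)=y\,\mathbb 1_{y>\theta}-CEA_p(a),\qquad g_3(y)=|y|\,\mathbb 1_{\theta-s<y\le\theta+s}.$$

All three are bounded in absolute value by $|y|+c_0$, where $c_0=1+|\theta|+|CEA_p(a)|$. We use the following two lemmas.

**Lemma 1.** *If $|S(g_1)|\le qs$, then $\big|\widehat{CEA}_p(a)-CEA_p(a)\big|\le|S(g_2)|+S(g_3)$.*

**Lemma 2.** *Assume (P1) and (P4), and fix $W>0$. There are constants $M,\eta>0$ with the following property. Suppose that $\max(\varepsilon,k/n)\le\eta$, that $0<h\le r_0$ satisfies $\varphi(h)\ge k/n$, and that*

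$$\mathbb P\big(\max\nolimits_i w_i>W/k\big)\le n^{-3}. \tag{3}$$

*Then each non-random measurable $g$ with $|g(y)|\le|y|+c_0$ satisfies*

$$\mathbb P\Big(|S(g)|>\sup_{d(a,x)<h}|\mathbb E_xg(B)|+M\varepsilon\Big)\le5n^{-3}.$$

Under (P5), condition (3) holds with $W=c'/c$. To choose $h$, observe that there is a constant $v>0$ such that

$$\varphi(vr)\ge\phi(r)\quad\text{for all small }r. \tag{4}$$

Indeed, if $\zeta_0\equiv1$, take $v=1$. Otherwise $\zeta_0$ is unbounded, because $\zeta_0(uu')=\zeta_0(u)\zeta_0(u')$ and $\zeta_0(1)=1$, and any $v$ with $\mathcal L\zeta_0(v)>1$ will do. Now set

$$h=v\,\phi^{-1}(k/n),\qquad R=Lh^b+M\varepsilon,\qquad s=R/q.$$

By (P2) and (P6), the numbers $\varepsilon$, $k/n$, $h$ and $s$ tend to zero. Hence, for large $n$, Lemma 2 applies and $s\le\delta$.

Let $d(a,x)<h$. By (P3),

$$|\mathbb E_xg_1(B)|\le Lh^b,\qquad|\mathbb E_xg_2(B)|\le Lh^b,\qquad\mathbb E_xg_3(B)\le2Ls.$$

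For the last bound, split $(\theta-s,\theta+s]$ at $0$ if necessary. On each piece $(t,t']$ the sign does not change, so

$$\mathbb E_x\big[|B|\mathbb 1_{t<B\le t'}\big]=|CE(t,x)-CE(t',x)|\le L(t'-t).$$

By Lemma 2, outside an event of probability at most $15n^{-3}$,

$$|S(g_1)|\le R=qs,\qquad|S(g_2)|\le R,\qquad S(g_3)\le2Ls+R.$$

Lemma 1 therefore gives

$$\mathbb P\Big(\big|\widehat{CEA}_p(a)-CEA_p(a)\big|>2(1+L/q)(Lh^b+M\varepsilon)\Big)\le15n^{-3}, \tag{5}$$

and the right-hand side is summable. □

## 4. UCNN Convergence

We now let $k$ range over the integers in $[k_{1,n},k_{2,n}]$. The entropy assumption (U1) of [1] is dropped, and the other two assumptions take the following form.

**(U2)** $c\,\mathbb 1_{[0,1/2)}\le\mathbf F\le c'\,\mathbb 1_{[0,1]}$ for some $c,c'>0$.

**(U3)** $\phi^{-1}(k_{2,n}/n)\to0$ and $\ln n/k_{1,n}\to0$.

Condition (U2) covers both the kernels of (P5) and the kernels supported in $(-1/2,1/2)$ of [1], and it requires no derivative. The second part of (U3) is printed in [1] as an expression with no limit attached. We use the analogue of (P6), which is necessary for the asserted rate to tend to zero.

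**Theorem 2.** *Under (P1)–(P4), (U2) and (U3),*

$$\sup_{k_{1,n}\le k\le k_{2,n}}\big|\widehat{CEA}_p(a)-CEA_p(a)\big|=O_{a.co.}\left(\phi^{-1}\Big(\frac{k_{2,n}}n\Big)^b+\sqrt{\frac{\ln n}{k_{1,n}}}\right).$$

**Proof of Theorem 2.** The kernel enters the proof of (5) only through (3). This condition is immediate under (P5), and the next lemma extends it to (U2).

**Lemma 3.** *Under (P1), (P2) and (U2), there is a constant $W$ such that (3) holds whenever $\ln n/k$ is sufficiently small.*

Use the single radius $h=v\,\phi^{-1}(k_{2,n}/n)$ for all $k$ in the range. By (4), $\varphi(h)\ge k/n$ for large $n$. By (U3), the numbers $\varepsilon$, $k/n$, $h$ and $s$ tend to zero uniformly in $k$. Thus, for large $n$, inequality (5) holds for every $k$ in the range, with the same constants. There are at most $n$ such values, so the union of the exceptional events has probability at most $15n^{-2}$. This is summable, and $\varepsilon\le\sqrt{\ln n/k_{1,n}}$. □

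## 5. Consequences and Examples

### 5.1. Smoothing Parameter Selection and the Conditional Tail Mean

The first consequence is immediate and applies, in particular, to cross-validation.

**Corollary 1.** *Under the hypotheses of Theorem 2, its rate holds for any data-dependent choice of $k$ in $[k_{1,n},k_{2,n}]$.*

**Corollary 2.** *Assume the hypotheses of Theorem 1 or 2. Suppose also that $\pi(t,x)=\mathbb E_x\mathbb 1_{B>t}$ satisfies (P3)(i) and that $\pi(\theta,a)>0$. Then*

$$\widehat{CEA}_p(a)\Big/\sum_{i\in I_k}w_i\mathbb 1_{B_i>\widehat\theta},$$

*defined as zero when the denominator vanishes, converges to $\mathbb E_a[B\mid B>\theta]$ at the rate of that theorem.*

**Proof.** Repeat the proof with $g_2(y)=\mathbb 1_{y>\theta}-\pi(\theta,a)$ and $g_3(y)=\mathbb 1_{\theta-s<y\le\theta+s}$. The denominator then converges to $\pi(\theta,a)>0$ at the same rate as the numerator converges to $CEA_p(a)$. □

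### 5.2. Why the Corrections Are Needed

These examples play no part in the proofs. Take $\mathcal F=[0,1]$ with the usual distance, $a=0$, $p=1/2$ and $\mathbf F=\mathbb 1_{[0,1]}$. Then $\widehat\theta$ is the mean of the $k$ neighboring responses. We use two consequences of Chebyshev's inequality. First, uniform order statistics satisfy $nU_{(j)}/j\to1$ in probability as $j\to\infty$. Second, an average of $k$ bounded, conditionally independent variables is within $O_{\mathbb P}(k^{-1/2})$ of its conditional mean.

**Example 1 (the score).** Let $A$ be uniform and $\phi(r)=r$. Given $A=x$, let $B=-\sqrt x$ with probability $1/2$, and let $B$ be uniform on $[0,4]$ otherwise. Then $\theta=1$ and $CE(t,x)=1-t^2/16$ for $0\le t\le4$. With $b=1$ and $k=\lceil n^{2/3}\rceil$, all hypotheses except (P3)(ii) hold. The asserted rate would be $n^{-1/3}\sqrt{\ln n}$. However,

$$\widehat\theta=1-\frac1{2k}\sum_{i\in I_k}\sqrt{A_i}+O_{\mathbb P}(n^{-1/3}).$$

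Hence, for some $\kappa>0$, we have $0<\widehat\theta\le t_n:=1-\kappa n^{-1/6}$ with probability tending to one. On this event,

$$\widehat{CEA}_p(a)\ge\frac1k\sum_{i\in I_k}B_i\mathbb 1_{B_i>t_n}=1-\frac{t_n^2}{16}+O_{\mathbb P}(n^{-1/3}).$$

Since $CEA_p(a)=15/16$, the error is at least of order $n^{-1/6}$.

**Example 2 (the moments).** Let $A$ be uniform and $\phi(r)=r$. Given $A=x$, let $B$ be a standard lognormal variable $Z$ with probability $\sqrt x$, and uniform on $[0,1]$ otherwise. Then (P3) holds with $b=1/2$, and $CEA_p(a)=3/8$. Every conditional moment is bounded in $x$, and the factorial bound holds at $x=a$.

Take $k=\lceil\ln^2n\rceil$. The largest neighboring response almost surely exceeds $\widehat\theta$, so $\widehat{CEA}_p(a)\ge\max_{i\in I_k}B_i/k$. Considering only the nearest neighbor gives, for large $n$,

$$\mathbb P\big(\widehat{CEA}_p(a)>1\big)\ge\mathbb E\Big[\sqrt{\min\nolimits_iA_i}\Big]\,\mathbb P(Z>k)\ge\frac{e^{-O((\ln\ln n)^2)}}{4\sqrt n}\ge\frac1n.$$

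Thus complete convergence fails.

**Example 3 (the normalization and the target).** Let $A=e^{-1/(2U)}$ with $U$ uniform on $(0,1)$, and let $\phi(r)=1/\ln(1/r)$. Then $\varphi=\phi/2$ near zero and $\zeta_0\equiv1$. Let $B=\xi(1+A)$, where $\xi$ is an independent symmetric sign. Here $\theta=0$ and $CE(t,x)=(1+x)/2$ for $|t|\le1/2$, so (P3) holds with $b=1$.

For $k=\lceil n/\sqrt{\ln n}\rceil$, the asserted rate would be $O(e^{-n/k})$. With probability tending to one, $|\widehat\theta|<1/2$ and at least a quarter of the neighbors have $U_i\ge2k/(3n)$. The error is then at least

$$\tfrac18e^{-3n/(4k)}+O_{\mathbb P}(k^{-1/2}),$$

which is of larger order.

With $\phi=\varphi$ instead, Theorem 1 applies to this model and the estimator converges to $1/2$. Since $\mathbb E_a[B\mid B>\theta]=1$, the target of (2) must be (1).

## 6. Conclusions and Prospects

Under the corrected hypotheses, both rates of [1] follow from the single bound (5). Its proof uses the expectile score at the true threshold, the tail mean at that threshold, and one narrow window around it. It needs no entropy condition, no kernel smoothness and no earlier consistency theorem. The argument concerns a fixed point $a$ and relies on the conditional independence of the responses. Uniformity in $a$ and functional time series are natural further questions.

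## 7. Demonstration of the Intermediate Results

We use Chernoff's bounds [17] for a binomial variable $N$, with $\mu>0$ and $0<u<1$:

$$\mathbb P\big(N\le(1-u)\mu\big)\le e^{-u^2\mu/2}\ \text{ if }\mathbb EN\ge\mu,\qquad\mathbb P(N\ge2\mu)\le e^{-\mu/3}\ \text{ if }\mathbb EN\le\mu. \tag{6}$$

They are applied to $N(r)=\#\{i\le n:D_i<r\}$, which is binomial with mean $n\varphi(r)$.

**Proof of Lemma 1.** The function $t\mapsto\sum_iw_i\psi(B_i-t)$ decreases at rate at least $q$ and vanishes at $\widehat\theta$. Hence $q|\widehat\theta-\theta|\le|S(g_1)|\le qs$. The indicators $\mathbb 1_{y>\widehat\theta}$ and $\mathbb 1_{y>\theta}$ can therefore differ only on $(\theta-s,\theta+s]$, which gives

$$\big|y\,\mathbb 1_{y>\widehat\theta}-CEA_p(a)-g_2(y)\big|\le g_3(y).$$

Put $y=B_i$, multiply by $w_i$ and sum. □

**Proof of Lemma 2.** Let $\gamma=1/(4C_2)$. Summing the exponential series in (P4) shows that $\sup_{x\in N_a}\mathbb E_xe^{2\gamma|B|}<\infty$; the first two moments are controlled by the third. Write $m(x)=\mathbb E_xg(B)$. Since $|g(y)|\le|y|+c_0$, there is a constant $K$, independent of $g$, such that for $x\in N_a$,

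$$|m(x)|\le K,\qquad\mathbb E_x\Big[(g(B)-m(x))^2e^{\gamma|g(B)-m(x)|}\Big]\le K. \tag{7}$$

Take $\eta=\min\{1/4,\ \gamma/W,\ \varphi(r_0)/2\}$. Then $\mathbb EN(r_0)\ge2k$ and $\mathbb EN(h)\ge k$, so (6) gives

$$\mathbb P\big(N(r_0)\le k\big)\le e^{-k/4}\le n^{-3},\qquad\mathbb P\big(N(h)\le(1-3\varepsilon)k\big)\le n^{-9/2}.$$

Together with (3), this shows that the following three properties hold with probability at least $1-3n^{-3}$: all $k$ neighbors lie in $N_a$; at most $3\varepsilon k$ of them have $D_i\ge h$; and all weights are at most $W/k$. Condition on covariates with these properties. Then

$$\Big|\sum_{i\in I_k}w_i\,m(A_i)\Big|\le\sup_{d(a,x)<h}|m(x)|+3KW\varepsilon. \tag{8}$$

Under this conditioning the weights are constants, and the variables $Z_i=g(B_i)-m(A_i)$, $i\in I_k$, are independent and centered. By (7) and the inequality $e^z\le1+z+z^2e^{|z|}$, the conditional expectation of $e^{\lambda Z_i}$ is at most $e^{K\lambda^2}$ for $|\lambda|\le\gamma$. Choose $\lambda_i=k\varepsilon w_i$. Then

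$$\lambda_i\le W\varepsilon\le\gamma,\qquad\sum_i\lambda_i^2\le k^2\varepsilon^2\max_iw_i\le W\ln n.$$

Since $k\varepsilon^2=\ln n$, Markov's inequality applied to $\exp(\pm\sum_i\lambda_iZ_i)$ yields

$$\mathbb P\Big(\Big|\sum_{i\in I_k}w_iZ_i\Big|>(KW+3)\varepsilon\ \Big|\ A_1,\dots,A_n\Big)\le2e^{-(KW+3)\ln n+KW\ln n}=2n^{-3}.$$

Combining this with (8) proves the lemma with $M=4KW+3$. □

**Proof of Lemma 3.** By (P2), $\varphi(2r)/\varphi(r/2)\to\zeta_0(4)<\infty$ as $r\downarrow0$. By (P1), this ratio is also bounded when $r$ stays away from zero. Hence there is $\tau>0$ such that $\varphi(r/2)\ge\tau\varphi(2r)$ for all $r>0$.

Let $\rho$ be a quantile of $d(a,A)$ of order $k/(2n)$. It is positive, because $\varphi(r)\to0$ as $r\downarrow0$. Therefore

$$\varphi(\rho)\le\frac{k}{2n}\le\varphi(2\rho)\le\frac{\varphi(\rho/2)}{\tau}.$$

By (6), we have $N(\rho)<k$ and $N(\rho/2)>\tau k/4$, except with probability at most $e^{-k/6}+e^{-\tau k/16}$. This is at most $n^{-3}$ when $\ln n/k$ is small enough.

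The inequality $N(\rho)<k$ gives $H\ge\rho$. Thus every index counted by $N(\rho/2)$ belongs to $I_k$ and satisfies $D_i/H<1/2$. By (U2), the denominator of the weights is at least $c\tau k/4$, so (3) holds with $W=4c'/(c\tau)$. □
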